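\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\NN}{\mathsf{NN}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{Learning Nearest-Neighbor Maps: A Sharp Minimax Bound\\
and Polynomial Cost per Point on Smooth Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

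\begin{document}
\maketitle

\begin{abstract}
We study how many adaptive nearest-neighbor queries it takes to recover $n$ points hidden in a compact subset $K$ of a $d$-dimensional normed space. Black and So showed that the answer for the worst domain lies between $\lfloor n/2\rfloor(\kappa-1)$ and $2n\kappa$, where $\kappa=2^{\Theta(d)}$ is the kissing number of the norm. We first close this factor-four gap: the answer lies between $(n-1)\kappa-1$ and $(n-1)\kappa+n$. A characterization with the same additive error holds in every metric space.

Our main result is that only the points exposed to narrow parts of the domain cost $\kappa$ queries. In every norm and on every domain with $C^1$ boundary, a deterministic algorithm uses $O(nd^2\log^2 d)+C_K$ queries, where $C_K$ does not depend on $n$. The cost per point thus drops from exponential to polynomial in the dimension. In $\ell_\infty$, a cost of $\Omega(d)$ per point is necessary.

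Finally, for all $n,d\ge2$, we show that the query complexity of the Euclidean ball is $n(1-\frac14n^{-2/d})^{-d/2}$, up to factors polynomial in $d$.
\end{abstract}

\section{Introduction}

We study the number of adaptive queries needed to learn a nearest-neighbor map. A set $H$ of $n$ points is hidden in a known compact metric space $K$. The learner names a point $q\in K$ and receives a point $\NN_H(q)\in H$ closest to $q$, with ties broken adversarially. Learning this map amounts to recovering $H$ exactly. Only queries are counted, and the learner's computation is unrestricted.

The problem can be viewed as exact learning, or as extracting a database through its search interface. Dickerson, Eppstein and Goodrich \cite{DEG10} took the second view in the plane. Har-Peled, Kumar, Mount and Raichel \cite{HKMR16} gave a greedy algorithm that uses $O(n)$ queries in Euclidean space of fixed dimension. Prabhu and Woodruff \cite{PW24} considered the sphere and the Boolean hypercube in high dimensions, and Black, Roy and Soriano \cite{BRS26} recently obtained $(nd)^{O(\log d)}$ queries for the hypercube. Our starting point is the theorem of Black and So \cite{BS26}, which covers all compact domains in all finite-dimensional normed spaces.

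\subsection{Main Results}

Let $K$ be a non-empty compact subset of $(\R^d,\|\cdot\|)$, where $d\ge2$. We write $B(x,r)$ for the open ball. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\paragraph{A sharp minimax bound.}
The \emph{kissing number} $\kappa$ is the largest number of unit vectors with pairwise distances at least one. It is exponential in $d$ for every norm \cite{Tal98}. Theorem~1.2 of \cite{BS26} gives an algorithm with $2n\kappa$ queries and $2n$ rounds, and a domain that requires $\lfloor n/2\rfloor(\kappa-1)$ queries. We improve both bounds so that their leading terms agree.

\begin{theorem}[Sharp minimax bound]\label{thm:minimax}
Let $n\ge2$.
\begin{itemize}
\item On every compact domain, a deterministic algorithm that is not told $n$ learns $H$ with at most $n(\kappa+1)$ queries. For any integer $b\ge1$, it can be run with at most $n(\kappa+b)$ queries in at most $n+\lceil n\kappa/b\rceil$ rounds. If $n$ is known, $(n-1)\kappa+n$ queries suffice.
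\item For each integer $1\le m<n$ there is a finite domain on which any randomized algorithm that knows $n$, and learns every $n$-point set with probability at least $\gamma$, needs at least $\gamma^{1/m}(n-m)\kappa-m$ queries in the worst case.
\end{itemize}
\end{theorem}

With $m=1$, the minimax complexity of error-free learning for known $n$ lies between $(n-1)\kappa-1$ and $(n-1)\kappa+n$. The ratio of these bounds is $1+O(1/\kappa)$. With $m=\lceil\sqrt n\rceil$, even success probability $1/10$ requires $(1-O(n^{-1/2}))n\kappa$ queries. The choice $b=\kappa$ recovers the upper bound of \cite{BS26}. Theorem~\ref{thm:metric} extends all of this to arbitrary metric spaces, a setting left open in \cite{BS26}.

The algorithm here is the one of \cite{HKMR16}, and its analysis uses a packing inequality from \cite{BS26}. Theorem~\ref{thm:minimax} leaves almost no room on the worst domain. On a given domain, though, must every hidden point cost $\kappa$ queries?

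\paragraph{Polynomial cost per point.}
Let $\sigma$ be the distribution of $u/\|u\|$ for $u$ uniform in the unit ball.

\begin{definition}[Wide points]
Let $0<\omega\le1$ and $\delta>0$. A point $z\in K$ is \emph{$(\omega,\delta)$-wide} if
\[\sigma\{\theta:\text{the segment }[z,z+\delta\theta]\text{ lies in }K\}\ge\omega.\]
A hidden point is \emph{exposed} if it is a nearest neighbor in $H$ of some point of $K$ that is not wide.
\end{definition}

\begin{theorem}[Main theorem]\label{thm:main}
Fix any norm, any compact domain $K$, and any $\omega,\delta$ as above. Put $V=\vol(K)/\vol(B(0,\delta))$. A deterministic algorithm learns every set $H\subseteq K$ of $n$ points, $n'$ of them exposed, using at most
\[\kappa n'+O\!\left(\frac{nd^2\log^2d+Vd\log d}{\omega}\right)\]
queries. It is told neither $n$ nor $n'$.
\end{theorem}

Say that $K$ has \emph{$C^1$ boundary} if, near each boundary point, it equals $\{F\le0\}$ for a $C^1$ function $F$ with non-zero gradient. Below, $C_K$ depends on the domain and the norm but not on $n$.

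\begin{corollary}\label{cor:main}
In every norm, there are deterministic algorithms with the following guarantees.
\begin{enumerate}
\item If $K$ has $C^1$ boundary, $O(nd^2\log^2d)+C_K$ queries suffice for every hidden set.
\item Suppose $K$ has positive volume and its boundary has volume zero, as for any convex body. For $n$ independent uniform points, $O(nd^2\log^2d)+C_K$ queries suffice in expectation.
\item If queries may be placed anywhere in $\R^d$, then $O(nd^2\log^2d)$ queries suffice for every compact $K$ and every hidden set. On the Euclidean sphere with the $\ell_2$ norm, this bound holds with all queries on the sphere.
\end{enumerate}
\end{corollary}

Black and So proved a lower bound of $n\cdot2^{\Omega(d)}$ for a Euclidean cone, and asked whether their lower bounds extend to all domains with non-empty interior. By the first item, the cone bound does not: it fails for large $n$ on every smooth domain, in every norm. An additive term is needed there, because two points in the Euclidean ball already take $\Omega((4/3)^{d/2})$ queries \cite{BS26}. A polynomial factor is needed as well.

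\begin{proposition}[Lower bound in $\ell_\infty$]\label{prop:linf}
Let $K\subset(\R^d,\ell_\infty)$ have non-empty interior and let $n\ge3$. Learning every $n$-point set with probability at least $\gamma$ takes at least $\frac\gamma4(n-1)\min\{d,\lfloor\log_2(n-1)\rfloor\}-1$ queries, even if queries may be placed anywhere in $\R^d$.
\end{proposition}

Like \cite{PW24,BRS26}, our algorithm works from coarse scales to fine ones. Within a scale it uses the classical comparison of greedy and fractional covers \cite{Lov75}. The new ingredient is a fractional cover that works in every norm (Lemma~\ref{lem:volume}). To see how accurate the resulting tradeoff between $\omega$ and $V$ is, we turn to the ball.

\paragraph{The Euclidean ball.}
For this domain, the bounds of \cite{BS26} are $\Omega(n+(4/3)^{d/2})$ and $2n\kappa$. We show that Theorem~\ref{thm:main} is nearly optimal for every $n$. Define
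\[\Phi(n,d)=n\left(1-\tfrac14n^{-2/d}\right)^{-d/2}.\]

\begin{theorem}[Query complexity of the ball]\label{thm:ball}
Let $K$ be the closed unit ball of $(\R^d,\ell_2)$, and let $n\ge2$ be known.
\begin{itemize}
\item A deterministic algorithm learns $H$ with $O(d^{5/2}\log^2d)\cdot\Phi(n,d)$ queries.
\item Any randomized algorithm that learns every $n$-point set with probability at least $1/10$ needs $\Omega\big(\Phi(n,d)/(d^{3/2}\log d)\big)$ queries.
\end{itemize}
\end{theorem}

For example, $\Phi=\Theta(n^{2/3}(4/3)^{d/2})$ for $n\le e^{\sqrt d}$, $\Phi=n(16/15)^{d/2}$ for $n=2^d$, and $\Phi=\Theta(n)$ for $n\ge d^{d/2}$.

\subsection{Open Questions}

\begin{itemize}
\item \emph{The power of $d$.} On smooth domains, in the worst norm and for large $n$, the cost per point lies between $\Omega(d)$ and $O(d^2\log^2d)$. What is its order?
\item \emph{Corners.} For a non-smooth convex body, do the tangent cones determine the cost per point up to polynomial factors?
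\item \emph{Computation.} Our algorithm uses nets of size $d^{O(d)}$. Can its query bound be achieved efficiently?
\end{itemize}

\section{Sharp Query Complexity in Metric Spaces}

In this section we prove Theorem~\ref{thm:minimax} in a form that applies to the compact subsets of any metric space $(\M,\rho)$.

\begin{definition}[Kissing configuration]
A pair $(X,P)$ of disjoint finite subsets of $\M$, with $X\ne\emptyset$, is a \emph{kissing configuration} if $\rho(p,p')\ge\max\{\rho(p,X),\rho(p',X)\}$ for all distinct $p,p'\in P$. Let $\kappa_k$ be the supremum of $|P|$ over configurations with $|X|=k$.
\end{definition}

\begin{theorem}\label{thm:metric}
Theorem~\ref{thm:minimax} holds for domains in $\M$, with $n\kappa$, $(n-1)\kappa$ and $(n-m)\kappa$ replaced by $\kappa_n$, $\kappa_{n-1}$ and $\kappa_{n-m}$. If $\kappa_{n-m}=\infty$, there are finite domains requiring arbitrarily many queries.
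\end{theorem}

Theorem~\ref{thm:minimax} follows from this and the next lemma, whose inequality comes from \cite[proof of Lemma~2.2]{BS26}.

\begin{lemma}\label{lem:kiss}
In a normed space, if $(X,P)$ is a kissing configuration, then each $x\in X$ is a nearest point of $X$ to at most $\kappa$ points of $P$. Moreover, $\kappa_k=k\kappa$.
\end{lemma}

\begin{proof}
Let $x+ru$ and $x+r'u'$ be two such points, with $u,u'$ unit vectors and $r\ge r'>0$. Then
\[r\le\|ru-r'u'\|\le(r-r')+r'\|u-u'\|,\]
so $\|u-u'\|\ge1$. This proves the first statement and $\kappa_k\le k\kappa$. For equality, take $X$ with pairwise distances at least $3$ and $P=X+U$, where $U$ consists of $\kappa$ unit vectors with pairwise distances at least one.
\end{proof}

\subsection{Upper Bound}

Both of our algorithms maintain the set $X$ of answers received so far, the function $f=\rho(\cdot,X)$, and the \emph{remaining region}
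\[R=K\setminus\bigcup_{q\text{ queried}}B\big(q,\rho(q,\NN_H(q))\big).\]
The set $R$ is compact and $X\subseteq H\subseteq R$. Over time, $R$ shrinks and $f$ decreases. Call a query \emph{idle} if its answer is already in $X$.

\begin{observation}\label{obs:idle}
At most $n$ queries are not idle. An idle query $q$ satisfies $f(q)=\rho(q,H)$ and removes $B(q,f(q))$ from $R$.
\end{observation}

\begin{algo}[Farthest-point algorithm \cite{HKMR16}]\label{alg:far}
If $X$ is empty, make an arbitrary query. While $R\ne X$, query a point of $R$ maximizing $f$. Return $X$.
\end{algo}

At termination $X=H$. Let $P$ be the set of idle queries made by the loop up to some moment. Each $q\in P$ has $\rho(q,H)>0$. Suppose $q\in P$ was queried before $q'\in P$. The point $q'$ survived the query $q$, and $\max_Rf$ never increases, so
\[\rho(q,q')\ge\rho(q,H)\ge\rho(q',H).\]
Also $\rho(q,X)=\rho(q,H)$ for all $q\in P$. Hence
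\begin{equation}\label{eq:config}
(X',P)\text{ is a kissing configuration whenever }X\subseteq X'\subseteq H.
\end{equation}
Taking $X'=H$ bounds the number of queries by $\kappa_n+n$. If $n$ is known, stop once $|X|=n$. Until then we may take $|X'|=n-1$, which gives $\kappa_{n-1}+n$.

To save rounds, note that the effect of an idle query is known in advance. In each round after the first, submit the next $b$ queries that the algorithm would make if all were idle, or fewer if it would halt. Discard the answers after the first one that is not idle. This simulates the sequential run and discards at most $n(b-1)$ answers. Exactly $n$ rounds discover a point. Every other round, except possibly the last, contains $b$ idle queries of the sequential run. So there are at most $\kappa_n+nb$ queries and $n+\lceil\kappa_n/b\rceil$ rounds.

\subsection{Lower Bound}

Take a kissing configuration with $|X|=n-m$ and $|P|=N$, and let $K=X\cup P$. We show that an algorithm with $T$ queries and success probability $\gamma$ has $T\ge\gamma^{1/m}N-m$. We may assume $T+m\le N$.

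Let $H=X\cup E$, where $E$ is a uniformly random $m$-subset of $P$. A query in $H$ returns itself. A query $p\in P\setminus E$ may be answered by a fixed nearest point of $X$, since no point of $E$ is closer. Thus queries only test membership in $E$.

Fix the algorithm's random bits, and assume without loss of generality that it queries distinct points of $P$. Its output is determined by which of its tests are positive, and at most $m$ are. It therefore has at most $\sum_{i\le m}\binom Ti\le\binom{T+m}m$ possible outputs. Averaging over the random bits,
\[\gamma\le\binom{T+m}{m}\Big/\binom Nm\le\left(\frac{T+m}N\right)^m.\]
This completes the proof of Theorem~\ref{thm:metric}. \qed

\section{Polynomial Cost per Point in Normed Spaces}

In this section we prove Theorem~\ref{thm:main}, Corollary~\ref{cor:main} and Proposition~\ref{prop:linf}. Normalize volume so that the unit ball has volume one. Polar coordinates about a point $z$ then read
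\[\int_{\R^d}\varphi(q)\dd q=\int\!\!\int_0^\infty\varphi(z+t\theta)\,d\,t^{d-1}\dd t\dd\sigma(\theta).\]
An \emph{$r$-net} of a bounded set is a maximal subset with pairwise distances at least $r$. It is finite, and every point of the set is at distance less than $r$ from it.

Let $W\subseteq K$ be the set of wide points. It is compact. Indeed, suppose $z_k\to z$ with $z_k\in W$. The directions whose segments lie in $K$ for infinitely many $z_k$ have measure at least $\omega$, and their segments from $z$ lie in $K$ too.

\subsection{Upper Bound}

Algorithm~\ref{alg:far} rules out a location $z$ by querying it directly. It is better to query at up to $d$ times the distance from $z$ to $X$, where one ball can rule out many locations. The next lemma shows that a single density gives weight $\Omega(\omega)$ to the useful queries for every wide $z$.

\begin{lemma}[Fractional covering]\label{lem:volume}
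Let $X\subset\R^d$ be finite and non-empty, and let $f=\dist(\cdot,X)$. For $z\in W\setminus X$, put $a=f(z)$ and
\[G(z,X)=\big\{q\in K:\ \|q-z\|\le da\ \text{ and }\ \|q-z\|+\min\{a,\delta\}/d\le f(q)\big\}.\]
Then $a/2\le f\le(d+1)a$ on $G(z,X)$, and
\[\int_{G(z,X)}\min\{f(q),\delta\}^{-d}\dd q\ \ge\ e^{-6}\omega.\]
\end{lemma}

For wide points, this yields a tangent-ball cover whose size does not involve $\kappa$; compare \cite[Lemma~2.2]{BS26}. The slack in the cover will let us treat a tight cluster as a single point.

\begin{lemma}[Tangent-ball covering with slack]\label{lem:local}
Let $x\in K$ and $0<r\le\delta/(d+1)$. There is a set $Q(x,r)\subseteq K$ of $O(\omega^{-1}d^2\log^2d)$ points, all within $(d+1)r$ of $x$, with the following property. For every $z\in W$ with $0<\|z-x\|\le r$, some $q\in Q(x,r)$ satisfies
\[\|q-z\|\le\|q-x\|-\frac{\|z-x\|}{2d}.\]
\end{lemma}

We defer the proofs to Sections~\ref{sec:volume} and~\ref{sec:local}. Set $L=8d$ and $r_j=\delta L^{-j}$ for integers $j$. Note that $2r_j\le\delta/(d+1)$ for $j\ge1$.

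\begin{algo}[Clearing the wide points]\label{alg:wide}
Make an arbitrary query. For $j=0,1,2,\dots$, halt if $R\cap W\subseteq X$, and otherwise run \emph{phase $j$}:
\begin{enumerate}
\item[(a)] Skip this step if $j=0$. Let $S_j$ be an $r_j$-net of $X$. Declare $s\in S_j$ a \emph{center} if $j=1$, or if some $x\in X$ has $r_j\le\|x-s\|\le r_{j-3}$. Then query $Q(s,2r_j)$ for every center $s$.
\item[(b)] Fix an $r_{j+2}$-net $Z_j$ of $\{z\in R\cap W:f(z)>r_{j+1}\}$, and call its points \emph{targets}. A target $z$ is \emph{alive} as long as $f(z)>r_{j+1}/2$ and $B(z,r_{j+2})$ meets $R$. While some target is alive, query a point $q\in K$ maximizing the number of live targets $z$ with
\begin{equation}\label{eq:kill}
\|q-z\|+r_{j+2}\le f(q).
\end{equation}
\end{enumerate}
\end{algo}

Step (b) moves from one scale to the next. Step (a) ensures that an isolated cluster is not charged at every scale.

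\begin{proposition}\label{prop:wide}
For every $n$-point set $H\subseteq K$, Algorithm~\ref{alg:wide} halts after $O(\omega^{-1}(nd^2\log^2d+Vd\log d))$ queries.
\end{proposition}

The proof is in Section~\ref{sec:wide}. To deduce Theorem~\ref{thm:main}, run Algorithm~\ref{alg:wide} and then continue with Algorithm~\ref{alg:far} from the resulting $X$ and $R$. The further queries lie in $R\setminus X\subseteq K\setminus W$, so their nearest neighbors are exposed. By \eqref{eq:config} and Lemma~\ref{lem:kiss}, at most $\kappa n'$ of them are idle. At most $n$ are not idle, and the theorem follows.

\subsubsection{Proof of Lemma~\ref{lem:volume}}\label{sec:volume}

On $G(z,X)$ we have $a\le\|q-z\|+f(q)\le2f(q)$ and $f(q)\le a+\|q-z\|\le(d+1)a$.

Fix $\theta$ with $[z,z+\delta\theta]\subseteq K$, and let $g(t)=f(z+t\theta)-t$. Since $f$ is $1$-Lipschitz, $g$ is non-increasing and $2$-Lipschitz. Also $g(0)=a$. Let $\tau>0$ be the largest $t\le\min\{da,\delta\}$ with $g(t)\ge\min\{a,\delta\}/d$. Then $[z,z+\tau\theta]\subseteq G(z,X)$. As $z$ is wide, it suffices to show
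\[I:=\int_0^\tau\min\{f(z+t\theta),\delta\}^{-d}\,d\,t^{d-1}\dd t\ \ge\ e^{-6}.\]
If $\tau=\delta$, then $I\ge1$. Otherwise $g(\tau)\le4\tau/d$, by one of two cases.
\begin{itemize}
\item If $\tau=da$, then $g(\tau)\le a=\tau/d$.
\item If $\tau<\min\{da,\delta\}$, then $g(\tau)=\min\{a,\delta\}/d\le a/2$. The Lipschitz bound gives $\tau\ge a/4$, so $g(\tau)\le a/d\le4\tau/d$.
\end{itemize}
For $(1-1/d)\tau\le t\le\tau$ we therefore have $f(z+t\theta)\le\tau+g(\tau)+\tau/d\le(1+5/d)\tau$. Integrating over this range,
\[I\ge(1+5/d)^{-d}\big(1-(1-1/d)^d\big)\ge e^{-5}(1-e^{-1})>e^{-6}.\]
This proves the lemma. \qed

\subsubsection{Proof of Lemma~\ref{lem:local}}\label{sec:local}

For a unit vector $\theta$, let $q_\theta$ be the point of $K\cap[x,x+(d+1)r\theta]$ farthest from $x$. Fix $z\in W$ with $0<a=\|z-x\|\le r$. Let $\Theta_z$ be the compact set of directions whose rays from $x$ meet $G(z,\{x\})$. On $G(z,\{x\})$ we have $a/2\le\|q-x\|\le(d+1)a\le\delta$. Lemma~\ref{lem:volume} and polar coordinates about $x$ give
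\[e^{-6}\omega\le\int_{G(z,\{x\})}\|q-x\|^{-d}\dd q\le\sigma(\Theta_z)\,d\ln(2d+2).\]
Thus $\sigma(\Theta_z)\ge p:=e^{-6}\omega/(d\ln(2d+2))$. The function $t\mapsto t-\|x+t\theta-z\|$ is non-decreasing, so
\begin{equation}\label{eq:ray}
\|q_\theta-z\|\le\|q_\theta-x\|-a/d\qquad\text{for all }\theta\in\Theta_z.
\end{equation}

Let $U$ be a $\frac1{4d}$-net of the unit sphere. Comparing volumes gives $|U|\le(8d+1)^d$. For $u\in U$, define the compact cone
\[C_u=\{x+tv:\ 0\le t\le r,\ \|v\|=1,\ \|v-u\|\le\tfrac1{4d}\}.\]
If $W\cap C_u$ contains a point other than $x$, let $z_u$ be one farthest from $x$. Draw $\lceil(1+\ln|U|)/p\rceil$ independent directions from $\sigma$. By a union bound, with positive probability they meet every $\Theta_{z_u}$. Fix such a choice, and let $Q(x,r)$ consist of the corresponding points $q_\theta$. It has the stated size.

Now let $z\in W\cap C_u$ with $t=\|z-x\|>0$, and put $a=\|z_u-x\|\ge t$. The point $z'=x+(t/a)(z_u-x)$ is within $t/(2d)$ of $z$. Take $q\in Q(x,r)$ satisfying \eqref{eq:ray} for $z_u$. By convexity of the norm,
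\[\|q-z'\|\le(1-t/a)\|q-x\|+(t/a)\|q-z_u\|\le\|q-x\|-t/d.\]
Hence $\|q-z\|\le\|q-x\|-t/(2d)$. \qed

\subsubsection{Proof of Proposition~\ref{prop:wide}}\label{sec:wide}

When phase $j$ ends, no $y\in R\cap W$ has $f(y)>r_{j+1}$. Such a point would be at distance less than $r_{j+2}$ from a target $z$. Then $f(z)>r_{j+1}/2$, and $z$ would still be alive. Therefore, for $j\ge1$,
\begin{equation}\label{eq:inv}
f\le r_j\text{ on }R\cap W\text{ from the start of phase $j$ onward.}
\end{equation}

We charge each phase to the hidden points that have a neighbor at roughly its scale. Let $H_0=H_1=H$, and for $j\ge2$ let
\[H_j=\{y\in H:\ r_{j+3}\le\|y-y^*\|\le r_{j-3}\text{ for some }y^*\in H\}.\]
Let $Y_j$ be an $r_{j+3}$-net of $H_j$, and put $m_j=|Y_j|$. The first claim is a count of the kind familiar from net-trees \cite{HM06}.

\begin{claim}\label{clm:count}
$\sum_{j\ge0}m_j\le18n$.
\end{claim}

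\begin{proof}
Choose $N_{-2}\subseteq N_{-1}\subseteq\cdots$ with $N_i$ an $r_i$-net of $H$. Fix $j\ge2$, and let $\pi$ send each hidden point to a nearest point of $N_{j+4}$. Since $2r_{j+4}<r_{j+3}$, the map $\pi$ is injective on $Y_j$, and $0<\|\pi(y)-\pi(y^*)\|<2r_{j-3}$ for $y\in Y_j$.

At most $|N_{j+4}\setminus N_{j-4}|$ points $y\in Y_j$ have $\pi(y)\notin N_{j-4}$. For the other $y\in Y_j$, the points $\pi(y^*)$ are distinct and lie outside $N_{j-4}$, because $4r_{j-3}<r_{j-4}$. So $m_j\le2|N_{j+4}\setminus N_{j-4}|$. Each hidden point lies in at most eight of these differences, and $m_0+m_1\le2n$.
\end{proof}

\begin{claim}\label{clm:quiet}
Let $j\ge1$ and $z\in Z_j$. If $y\in H$ and $r_{j+1}/2<\|z-y\|\le r_{j-1}$, then $y\in H_j$.
\end{claim}

\begin{proof}
Suppose $y\notin H_j$, so $j\ge2$. Every hidden point is then either \emph{near}, at distance less than $r_{j+3}$ from $y$, or \emph{far}, at distance more than $r_{j-3}$ from $y$. By \eqref{eq:inv}, some hidden point is within $r_j$ of $z$. It cannot be far, so $\|z-y\|<2r_j$.

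The point $z$ stays in $R\cap W$ until $Z_j$ is formed. By \eqref{eq:inv}, for each $1\le i\le j$ we can fix $s_i\in S_i$ with $0<\|z-s_i\|<2r_i$. Let $i\le j$ be largest such that $s_i$ is a center in phase $i$. It exists because $s_1$ is a center. Let $q\in Q(s_i,2r_i)$ be the query that Lemma~\ref{lem:local} provides for $z$, and let $h$ be its answer. Since $z$ survived this query,
\[\|q-h\|\le\|q-z\|\le\|q-s_i\|-\|z-s_i\|/(2d).\]
Together with $\|q-s_i\|\le2(d+1)r_i$, this gives
\[\|z-s_i\|/(2d)\le\|h-s_i\|\le4(d+1)r_i.\]
If $s_i$ is near, then $\|z-s_i\|\ge r_{j+1}/4$, so $\|h-s_i\|\ge r_{j+2}>2r_{j+3}$ and $h$ is far. Thus some $x\in\{s_i,h\}$ is far, and
\[r_{j-3}<\|x-y\|\le4(d+1)r_i+2r_i+2r_j\le r_{i-1}.\]
Choose the integer $k$ with $r_{k-1}<\|x-y\|\le r_{k-2}$. Then $i<k<j$, so $x\in X$ at the start of phase $k$. As $\|s_k-y\|<4r_k$, we get $r_k\le\|x-s_k\|\le r_{k-3}$. So $s_k$ is a center in phase $k$, contrary to the choice of $i$.
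\end{proof}

\begin{claim}\label{clm:phase}
Let $\mu_j=3e\,m_jd\ln L+V\cdot\one[j=0]$. Step (b) of phase $j$ makes $O(\omega^{-1}\mu_jd\log d)$ idle queries.
\end{claim}

\begin{proof}
Assume $Z_j\ne\emptyset$. For $q\in K$, define
\[w(q)=\delta^{-d}\cdot\one[j=0]+e\sum_{\substack{y\in Y_j\\ r_{j+2}\le\|q-y\|\le r_{j-1}}}\|q-y\|^{-d}.\]
By polar coordinates, $\int_Kw\le\mu_j$.

Consider any moment of step (b), a live target $z$, and a point $q\in G(z,X)$. Since $f(z)>r_{j+1}/2$, condition \eqref{eq:kill} holds and $f(q)\ge r_{j+1}/4$. We show that
\begin{equation}\label{eq:dom}
w(q)\ge\min\{f(q),\delta\}^{-d}.
\end{equation}
This is clear if $j=0$ and $f(q)\ge\delta$. In all other cases $f(q)\le(d+1)r_j$ and $f(q)<\delta$; for $j\ge1$ this follows from \eqref{eq:inv} and Lemma~\ref{lem:volume}. Let $x\in X$ be nearest to $q$. Then $x\in H_j$. For $j=0$ this is trivial, and for $j\ge1$ Claim~\ref{clm:quiet} applies because
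\[r_{j+1}/2<f(z)\le\|z-x\|\le\|z-q\|+f(q)\le(2d+1)r_j\le r_{j-1}.\]
Take $y\in Y_j$ with $\|x-y\|<r_{j+3}\le f(q)/d$. Then
\[r_{j+2}\le f(q)/2\le\|q-y\|\le(1+1/d)f(q)\le r_{j-1},\]
so $w(q)\ge e\|q-y\|^{-d}\ge f(q)^{-d}$. This proves \eqref{eq:dom}.

Put $\Lambda=e^6\mu_j/\omega$. By \eqref{eq:dom} and Lemma~\ref{lem:volume}, the integral of $w$ over $G(z,X)$ is at least $e^{-6}\omega$ for every live $z$. By averaging, some $q\in K$ satisfies \eqref{eq:kill} for at least a $1/\Lambda$ fraction of the live targets. In particular $\Lambda\ge1$. By Observation~\ref{obs:idle}, each idle query kills at least this fraction of the live targets, and at least one. Dead targets stay dead.

Next we check that $|Z_j|\le\Lambda(5L^2)^d$. For $j=0$, the sets $K\cap B(z,r_2/2)$ with $z\in Z_0$ are disjoint. Each has volume at least $\omega(r_2/2)^d$, because $z$ is wide. So $|Z_0|\le(V/\omega)(2L^2)^d$. For $j\ge1$, when $Z_j$ is formed, each target is at distance in $(r_{j+1},r_j]$ from its nearest point of $X$. That point lies in $H_j$ by Claim~\ref{clm:quiet}. So every target is within $2r_j$ of $Y_j$, and comparing volumes gives $|Z_j|\le m_j(4L^2+1)^d$.

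After $\lceil\Lambda d\ln(5L^2)\rceil$ idle queries, at most $\Lambda$ targets are therefore alive. At most $\Lambda$ further idle queries follow.
\end{proof}

The centers of phase $j$ lie in $H_j$ and are at least $r_j$ apart, so there are at most $m_j$ of them. Step (a) thus makes $O(\omega^{-1}m_jd^2\log^2d)$ queries. Adding Claim~\ref{clm:phase}, summing with Claim~\ref{clm:count}, and including the at most $n$ queries that are not idle gives the stated bound. In particular, every phase ends.

If the algorithm never halted, $X$ and $R$ would be constant from some phase onward, since only finitely many queries are made. Letting $j\to\infty$ in \eqref{eq:inv} would give $R\cap W\subseteq X$, which is the halting condition. \qed

\subsubsection{Proof of Corollary~\ref{cor:main}}

\emph{Smooth domains.} Let $z_0\in\partial K$, and write $K=\{F\le0\}$ near $z_0$. The measure $\sigma$ is symmetric and gives no mass to hyperplanes through the origin. So for some $\varepsilon>0$, the directions with $\langle\nabla F(z_0),\theta\rangle\le-\varepsilon$ have measure at least $1/3$. By continuity of $\nabla F$, the function $F$ decreases along all these directions throughout a neighborhood of $z_0$. Hence, for some $\delta>0$, all points of $K$ near $z_0$ are $(1/3,\delta)$-wide. The same is clear near interior points. By compactness one $\delta$ works for all of $K$, and Theorem~\ref{thm:main} applies with $n'=0$.

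\medskip\noindent\emph{Random sets.} Take $\omega=1$. Choose $\delta$ so that at most a $1/\kappa$ fraction of the volume of $K$ is within $2\delta$ of $\partial K$. Suppose a hidden point $h$ outside this layer is a nearest neighbor of a point $q$ that is not wide. Then $q$ is within $\delta$ of $\partial K$, so $\|q-h\|>\delta$. Let $q'\in[h,q]$ be at distance $\delta$ from $h$. The ball $B(q',\delta)$ lies in $K\cap B(q,\|q-h\|)$ and so contains no hidden point. It contains $B(c,\delta/2)$ for some $c$ in a fixed $(\delta/2)$-net of $K$. By a union bound over the net, this event has probability exponentially small in $n$. Hence $\mathbb E[\kappa n']\le n+C_K$, and Theorem~\ref{thm:main} applies.

\medskip\noindent\emph{Unrestricted queries.} Enclose $K$ in a closed ball of radius $r>0$. Run Algorithm~\ref{alg:wide} on the concentric closed ball of radius $(d+1)r$, with $\omega=1$ and $\delta=dr$. All hidden points are wide, so all are found, and $V=(1+1/d)^d<e$. If $H$ lies on the Euclidean unit sphere, a query $q\ne0$ has the same nearest neighbors as $q/\|q\|$, and any hidden point is a valid answer to $q=0$. \qed

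\subsection{Lower Bound}

We now prove Proposition~\ref{prop:linf}. Let $k=\min\{d,\lfloor\log_2(n-1)\rfloor\}$. Choose $X\subset\mathbb Z^d$ of size $n-1$ containing $\lfloor(n-1)/2^k\rfloor$ disjoint translates of $\{0,1\}^k\times\{0\}^{d-k}$. Let $P$ be the set of midpoints $x+e_i/2$ with $x,x+e_i\in X$. Then $|P|\ge k(n-1)/4$. After scaling and translating $K$, we may assume $X\cup P\subseteq K$.

Hide $X\cup\{h\}$ with $h$ uniform in $P$, and break ties by a fixed rule that favors $X$. A query $q$ returns $h$ only if $h\in B(q,\dist(q,X))$. This ball is a product $I_1\times\dots\times I_d$ of open intervals of equal length, and it avoids $X$. If it contains the midpoint $x+e_i/2$, then $I_i\subseteq(x_i,x_i+1)$. Every other $I_l$ then contains exactly one integer, namely $x_l$. So the ball contains at most one point of $P$.

Fix the random bits of a $T$-query algorithm, and follow the run in which all answers come from $X$. At most $T$ choices of $h$ change this run, and its output is correct for at most one more. Thus $\gamma\le(T+1)/|P|$. \qed

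\section{Query Complexity in the Euclidean Ball}

In this section we prove Theorem~\ref{thm:ball}. The norm is Euclidean, so $\sigma$ is uniform on $\Sph^{d-1}$. We use two standard facts, proved in Appendix~\ref{sec:caps}.

\begin{lemma}[Spherical caps]\label{lem:caps}
Let $0<\phi\le\pi/2$ and $s=\sin\phi$.
\begin{enumerate}
\item A cap of angular radius $\phi$ has measure between $s^{d-1}/\sqrt{2\pi d}$ and $s^{d-1}$.
\item The sphere can be covered by at most $As^{-(d-1)}$ such caps, where $A\ge1$ depends only on $d$ and $A=O(d^{3/2}\log d)$.
\end{enumerate}
\end{lemma}

\subsection{Upper Bound}

Take $\delta=n^{-1/d}$, so that $V=n$. Write a point of $K$ as $tv$, with $\|v\|=1$ and $0\le t\le1$. If $\langle\theta,v\rangle\le-\delta/2$, then
\[\|tv+\delta\theta\|^2\le t^2+(1-t)\delta^2\le1.\]
By convexity of $K$ and Lemma~\ref{lem:caps}, every point is $(\omega,\delta)$-wide with $\omega=(1-\delta^2/4)^{d/2}/\sqrt{2\pi d}$. Theorem~\ref{thm:main} gives $O(d^{5/2}\log^2d)\cdot\Phi(n,d)$ queries.

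\subsection{Lower Bound}

The two-point instance of \cite{BS26} hides a random boundary point behind the origin. We replace the origin by a cover of an inner sphere.

Let $s=\min\{1,(2A/n)^{1/(d-1)}\}$. If $s=1$, let $X=\{0\}$. Otherwise cover the sphere by at most $n/2$ caps of angular radius $\arcsin s$, and let $X$ consist of their centers scaled by $\sqrt{1-s^2}$. Add interior points so that $|X|=n-1$. In both cases, for every unit vector $v$ there is an $x\in X$ with
\[\|x\|^2=1-s^2\qquad\text{and}\qquad\langle x,v\rangle\ge1-s^2.\]
Hide $X\cup\{h\}$ with $h$ uniform on $\Sph^{d-1}$, and break ties by a fixed rule that favors $X$. If a query $tv$, with $0\le t\le1$, returns $h$, then $\|tv-h\|^2\le\|tv-x\|^2$. This implies
\[2t\langle v,h\rangle\ge s^2+2t(1-s^2).\]
Hence $t>0$ and $\langle v,h\rangle\ge1-s^2/2$. By Lemma~\ref{lem:caps}, a fixed query returns $h$ with probability at most
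\[p=s^{d-1}(1-s^2/4)^{(d-1)/2}.\]
Put $u=n^{-2/d}$. Then
\[s^2\ge u^{1+1/(d-1)}\ge u-\frac{u\ln(1/u)}{d-1}\ge u-\frac1d,\]
so $1-s^2/4\le(1-u/4)(1+\frac1{3d})$. Since $s^{d-1}\le2A/n$, we obtain
\[p\le\frac{2A}n\,e^{1/6}\sqrt{4/3}\,(1-u/4)^{d/2}\le\frac{4A}{\Phi(n,d)}.\]

Fix the random bits of a $T$-query algorithm, and follow the run in which all answers come from $X$. The point $h$ changes this run with probability at most $Tp$. The output of the unchanged run is correct with probability zero. Success probability $1/10$ therefore requires $T\ge\Phi(n,d)/(40A)$. \qed

\appendix

\section{Measuring and Covering with Spherical Caps}\label{sec:caps}

\begin{proof}[Proof of Lemma~\ref{lem:caps}]
Let $v_k$ be the Lebesgue volume of the Euclidean unit ball in $\R^k$. Viewed as a graph over its base, the cap has area
\[s^{d-1}\int_{y\in\R^{d-1},\ \|y\|<1}(1-s^2\|y\|^2)^{-1/2}\dd y.\]
The integral increases from $v_{d-1}$ at $s=0$ to half the area $dv_d$ of the sphere at $s=1$. By log-convexity of the gamma function,
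\[\frac{v_{d-1}}{v_d}=\frac{\Gamma(d/2+1)}{\sqrt\pi\,\Gamma((d+1)/2)}\ge\sqrt{\frac d{2\pi}}.\]
Dividing by $dv_d$ proves the first item.

For the second, we follow Rogers \cite{Rog63}. Let $\varepsilon=\phi/d$ and $c=s^{d-1}/\sqrt{2\pi d}$. By concavity of the sine and the first item, caps of radii $\phi-\varepsilon$ and $\varepsilon$ have measure at least $c/e$ and $cd^{-(d-1)}$, respectively. Place $\lceil(e/c)\,d\ln d\rceil$ independent uniform caps of radius $\phi-\varepsilon$. The expected uncovered measure is at most $d^{-d}$, and we fix a placement that achieves this.

Take a maximal family of disjoint caps of radius $\varepsilon$ in the uncovered set. It has at most $1/c$ members. By maximality, the cap of radius $\varepsilon$ about any point meets a cap from one of the two families. So every point is within angle $\max\{\phi,2\varepsilon\}=\phi$ of one of the centers. There are $O(d\log d/c)$ centers, as required.
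\end{proof}

\end{document}
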